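# When Is Concurrent Sampling Necessary? What One Robot Can Learn About the Spatial Lengthscale of a Stationary Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that compares a changing field at two places must spend time travelling between them. For this reason, Naveed, Lee and Panagou learn spatial lengthscales with pairs of robots that sample simultaneously. We determine when the second robot is needed. Suppose that the field is stationary, and that everything one robot of speed at most $v$ can observe agrees exactly with a separable Matérn kernel of smoothness $(\nu_t,\nu_s)$ and lengthscales $(\lambda_t,\lambda_s)$. Given the spatial smoothness, the true spatial lengthscale must equal $\lambda_s$ if and only if $\nu_t$ exceeds a threshold. The threshold is $\nu_s$ for $\nu_s\le 1/2$, drops discontinuously to $\nu_s(1-\nu_s)$ for $1/2<\nu_s<1$, and is zero for $\nu_s\ge1$. For the exponential kernel in the plane, the possible inverse lengthscales form exactly the interval $[1/\lambda_s,\ 1/\lambda_s+2/(\pi v\lambda_t)]$, regardless of the sampling policy and the amount of data. No stationary field with the same temporal covariance is more ambiguous.

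## I. Introduction

Robotic monitoring systems often represent a field by a Gaussian process (GP) whose kernel is the product of a temporal and a spatial factor. This structure allows inference by Kalman filtering [1], [2]. The spatial lengthscale determines how far each measurement is extrapolated, and hence how many robots a region receives. In [1] it is learned from a variogram, using **concurrent sampling** by two robots so that temporal change does not contaminate the spatial differences.

If the kernel is known to be separable, one robot is enough in principle: it can measure the temporal factor while parked and then divide it out. However, a robot of speed at most $v$ observes the covariance only at time lags $\tau$ and displacements $h$ with $\|h\|\le v|\tau|$, so it cannot check separability elsewhere. This raises the question studied here. *If the field is stationary and the separable model passes every test that one robot can perform, must the fitted spatial lengthscale be correct?*

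Existing identifiability theory for Matérn fields [3], [4] and space-time fields [5], [6] works within a parametric family and asks what dense sampling of a bounded set reveals. Mobile sampling theory treats the reconstruction of bandlimited fields [7]. The closest mathematical work concerns extending positive definite functions from an interval or a box [8], [9], and completing covariance kernels from a neighborhood of the diagonal [10]. A cone contains no neighborhood of the origin, so in our problem even the local behavior of the field is in doubt. We know of no earlier result that determines the resulting ambiguity.

We give a **complete classification** for Matérn products in every dimension (Theorem 1), and the **exact range** of lengthscales when $\nu_t=\nu_s\le1/2$ (Theorem 2). Among all Matérn products with $\nu_t\ge1/2$, which include those with a finite-dimensional Kalman form, the exponential kernel used in [1] is the only one whose lengthscale is ambiguous.

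Several ingredients are classical. Superpositions of plane waves and of moving fields go back to Matheron [11] and Cox and Isham [12]. Our optimal distribution of wave speeds is an equilibrium measure of Pólya and Szegő [13]. Stein [14] emphasized the ridges that separable kernels have along their axes, and the ridge along the time axis is what makes the ambiguity one-sided. Describing all parameter values consistent with the data is the viewpoint of partial identification [15].

**Notation.** The spatial dimension is $D\ge1$. We write $f\sim g$ if $f/g\to1$. We write $f\lesssim g$ if $f\le Kg$, where $K$ depends only on $D$, $v$, the fitted kernel, and fixed auxiliary exponents and cutoffs. The vector $\theta$ is uniform on the unit sphere of $\mathbb R^D$, with first coordinate $\theta_1$.

## II. Preliminaries

### A. Spatiotemporal Gaussian Process Modeling

A *covariance* is a real, continuous, positive definite function $C(\tau,h)$ on $\mathbb R\times\mathbb R^D$. One robot can observe the variance, so we normalize $C(0,0)=1$. By Bochner's theorem,
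$$C(\tau,h)=\mathbb E\cos(\omega\tau+\xi\cdot h)\tag{1}$$
for a symmetric random vector $(\omega,\xi)$.

Let $M_\nu(z)=2^{1-\nu}z^\nu K_\nu(z)/\Gamma(\nu)$ be the Matérn function, so that $M_{1/2}(z)=e^{-z}$. The *fitted kernel* is
$$k(\tau,h)=k_T(\tau)k_S(h)=M_{\nu_t}(|\tau|/\lambda_t)\,M_{\nu_s}(\|h\|/\lambda_s).$$
Throughout, $\alpha=2\nu_t$ and $\beta=2\nu_s$. The two factors have spectral densities [16]
$$S_T(\omega)\propto(\lambda_t^{-2}+\omega^2)^{-(1+\alpha)/2},\qquad S_S(\xi)\propto(\lambda_s^{-2}+\|\xi\|^2)^{-(D+\beta)/2}.\tag{2}$$

As $z\to0$, the function $1-M_\nu(z)$ is asymptotic to $m_\nu z^{2\nu}$ if $\nu<1$, to $m_\nu z^2\log(1/z)$ if $\nu=1$, and to $m_\nu z^2$ if $\nu>1$, where $m_\nu>0$. Put $\gamma_T=1-k_T$ and $\gamma_S=1-k_S$, and write $\gamma_S(r)$ for the value at $\|h\|=r$. For smoothness below one,
$$\gamma_T(\tau)\sim c_t|\tau|^\alpha,\quad c_t=m_{\nu_t}\lambda_t^{-\alpha},\qquad \gamma_S(r)\sim c_sr^\beta,\quad c_s=m_{\nu_s}\lambda_s^{-\beta}.$$

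### B. Variograms

A *variogram* is a continuous, even, conditionally negative definite function that vanishes at the origin. An example is $1-C$. We use four standard facts.

- **(F1)** Variograms are closed under positive mixtures and locally uniform limits. If $\Psi$ is a variogram, then $\sqrt\Psi$ is subadditive and $e^{-\Psi}$ is a covariance. The function $|\omega\tau+\xi\cdot h|^\alpha$ is a variogram for $0<\alpha\le2$ [17].
- **(F2)** A variogram that is homogeneous of degree $\alpha\in(0,2)$ equals $\int|\omega\tau+\xi\cdot h|^\alpha\,dm(\omega,\xi)$ for a finite measure $m$ on the unit sphere of $\mathbb R^{1+D}$. This is the spectral representation of symmetric stable laws [18].
- **(F3)** For $0<\alpha<2$, the density $g_s$ with characteristic function $e^{-s|\tau|^\alpha}$ is bounded and continuous, and $g_s(\omega)\sim s\ell_\alpha|\omega|^{-1-\alpha}$ at infinity. Here $\ell_\alpha^{-1}=\int(1-\cos\omega)|\omega|^{-1-\alpha}d\omega$ [19].
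- **(F4)** If a bounded function $A$ on $\mathbb R$ has Fourier transform supported in $[-T,T]$, then $\sup|A'|\le T\sup|A|$. This is Bernstein's inequality [20].

## III. Problem Motivation & Formulation

### A. Overall Problem Motivation and Formulation

Let $f$ be a centered stationary Gaussian field with an arbitrary covariance $C$. One robot collects readings $y_i=f(t_i,p_i)+\epsilon_i$, with independent noise $\epsilon_i\sim\mathcal N(0,\sigma_m^2)$ and $\sigma_m>0$. A *policy* chooses $(t_i,p_i)$ as a measurable function of earlier readings and an independent random seed, subject to
$$\|p_i-p_{i-1}\|\le v(t_i-t_{i-1}).$$
The number of samples and the mission duration are unrestricted. Define the cone
$$\mathcal K_v=\{(\tau,h):\|h\|\le v|\tau|\}.$$

**Lemma 1.** *Two covariances give the same law of the data under every policy if and only if they agree on $\mathcal K_v$.*

*Proof.* Condition on the seed and multiply the successive conditional densities. The density of $(y_1,\dots,y_n)$ is the centered Gaussian density with matrix $[C(t_i-t_j,p_i-p_j)]+\sigma_m^2I$, evaluated at the locations that the policy selects. All these lags lie in $\mathcal K_v$ by the triangle inequality. Conversely, each lag in $\mathcal K_v$ is realized, up to sign, by a policy with two samples. ∎

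**Definition 1.** A covariance $C$ is *compatible* if $C=k$ on $\mathcal K_v$.

Concurrent sampling measures the spatial variogram $\gamma_C(h)=1-C(0,h)$. We read its lengthscale from short lags.

**Definition 2.** A covariance $C$ has *spatial lengthscale* $\lambda$ if $\gamma_C(h)\sim1-M_{\nu_s}(\|h\|/\lambda)$ as $h\to0$.

This is the usual lengthscale whenever $C(0,\cdot)$ is Matérn with smoothness $\nu_s$. For $\nu_s<1$, it means that $\gamma_C(h)\sim c\|h\|^\beta$ with $c=m_{\nu_s}\lambda^{-\beta}$. We call $c$ the *slope* of $C$. Mixtures of compatible covariances are compatible, so their slopes form an interval.

**Overall Problem.** Determine the set $\Lambda$ of spatial lengthscales of compatible covariances.

### B. Method Overview and Problem Reformulation

A first bound comes from averaging a trip with its reverse.

**Lemma 2.** *If $C$ is compatible and $\tau=\|h\|/v$, then*
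$$k_T(\tau)\gamma_S(h)\le\gamma_C(h)\le k_T(\tau)\gamma_S(h)+2\gamma_T(\tau).$$
*In particular, $\lambda_s\in\Lambda\subset(0,\lambda_s]$.*

*Proof.* By (1),
$$C(0,h)-\tfrac12\big[C(\tau,h)+C(-\tau,h)\big]=\mathbb E\big[\cos(\xi\cdot h)(1-\cos\omega\tau)\big].$$
The right side has absolute value at most $\gamma_T(\tau)$. The left side equals $\gamma_T(\tau)+k_T(\tau)\gamma_S(h)-\gamma_C(h)$. This proves the inequalities. The last claim follows because $k$ is compatible and $k_T(\tau)\to1$ as $h\to0$. ∎

The fitted lengthscale can therefore err only by being too long. Two problems remain.

**Problem 1 (Construction).** Find compatible covariances with slope larger than $c_s$.

**Problem 2 (Limitation).** Bound the spatial variation that a compatible covariance can hide.

## IV. Part I: Hiding Spatial Variation Outside the Cone

### A. Travelling Waves

The first construction replaces purely temporal fluctuations by plane waves. For $0<\alpha<1$, let $X$ have density proportional to $(1-x^2)^{-(1+\alpha)/2}$ on $(-1,1)$. For $\alpha=1$, let $X$ be a uniform random sign. Take $X$ independent of $\theta$, and define
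$$V_\alpha=\mathbb E|X|^\alpha,\qquad \kappa_\alpha=\frac{\mathbb E|\theta_1|^\alpha}{V_\alpha}=\frac{\Gamma(D/2)}{\Gamma\big(\frac{D+\alpha}2\big)\,\Gamma\big(1-\frac\alpha2\big)}.\tag{3}$$
The Appendix verifies (3) and proves the next two lemmas. The first is classical [13].

**Lemma 3.** *For $0<\alpha\le1$ and $c\in\mathbb R$, we have $\mathbb E|X+c|^\alpha\ge V_\alpha$, with equality when $|c|\le1$.*

**Lemma 4.** *For $0<\alpha\le1$, there are finite or infinite sequences $\varepsilon_j,a_j>0$ with $\sum_ja_j=c_t$, and a continuous positive definite function $k_\infty$, such that*
$$k_T(\tau)=k_\infty(\tau)+\sum_j\varepsilon_j\exp(-a_j|\tau|^\alpha/\varepsilon_j).$$

**Lemma 5.** *Let $\alpha\le1$.*

1. *If $\beta=\alpha$, some compatible covariance has slope $c_s+\kappa_\alpha c_tv^{-\alpha}$.*
2. *If $\alpha<\beta\le1$, compatible covariances have arbitrarily large slopes.*
3. *For every $\beta$ and every $w\in[0,1/v]$, some compatible, spatially isotropic covariance satisfies $C(0,h)=k_S(h)\exp(-\kappa_1w\|h\|/\lambda_t)$.*

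*Proof.* For part 1, define the variogram
$$N(\tau,h)=V_\alpha^{-1}\,\mathbb E\,|X\tau+\theta\cdot h/v|^\alpha .$$
On $\mathcal K_v$ we have $|\theta\cdot h/v|\le|\tau|$, so Lemma 3 gives $N(\tau,h)=|\tau|^\alpha$ there. Also $N(0,h)=\kappa_\alpha v^{-\alpha}\|h\|^\alpha$. By (F1) and Lemma 4,
$$C(\tau,h)=k_S(h)\Big[k_\infty(\tau)+\sum_j\varepsilon_j\exp\big(-a_jN(\tau,h)/\varepsilon_j\big)\Big]$$
is a compatible covariance. Its spatial variogram is
$$\gamma_C(h)=\gamma_S(h)+k_S(h)\sum_j\varepsilon_j\big(1-e^{-a_jN(0,h)/\varepsilon_j}\big).$$
The $j$th summand is at most $a_jN(0,h)$ and is asymptotic to it as $h\to0$. Dominated convergence gives the stated slope.

For parts 2 and 3, write $k_T(\tau)=\mathbb Ee^{-Z|\tau|}$ with $Z\ge1/\lambda_t$. If $\alpha=1$, take $Z=1/\lambda_t$. If $\alpha<1$, the classical identity
$$z^\nu K_\nu(z)\propto\int_1^\infty e^{-zs}(s^2-1)^{-\nu-1/2}ds\qquad(0<\nu<1/2)$$
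provides such a $Z$, with $\mathbb P(Z>z)\sim c_0z^{-\alpha}$ for some $c_0>0$. For any function $W=W(Z)\in[0,Z/v]$, put
$$C(\tau,h)=k_S(h)\,\mathbb E_Z\exp\big(-\mathbb E_\theta|Z\tau+W\theta\cdot h|\big).\tag{4}$$
This is a spatially isotropic covariance by (F1). On $\mathcal K_v$, the quantity $Z\tau+W\theta\cdot h$ does not change sign as $\theta$ varies, so the inner expectation is $Z|\tau|$. Thus $C$ is compatible, and
$$C(0,h)=k_S(h)\,\mathbb Ee^{-\kappa_1W\|h\|}.$$
The choice $W=w/\lambda_t$ proves part 3.

For part 2 with $\beta=1$, take $W=L\,\mathbf 1\{Z\ge vL\}$. The slope is $c_s+\kappa_1L\,\mathbb P(Z\ge vL)$, which diverges as $L\to\infty$ because $\alpha<1$.

For $\alpha<\beta<1$, take $W=\min(LZ^{\alpha/\beta},Z/v)$. Then $\mathbb P(W>w)\sim c_0L^\beta w^{-\beta}$, so
$$1-\mathbb Ee^{-xW}=\int_0^\infty xe^{-xw}\,\mathbb P(W>w)\,dw\sim c_0L^\beta\,\Gamma(1-\beta)\,x^\beta\qquad(x\to0).$$
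The slope again diverges with $L$. ∎

### B. Short-Lived Components

Any nonzero $W$ in (4) adds at least a linear term to the spatial variogram, which destroys the smoothness when $\beta>1$. In that range we instead add components that decorrelate within a time $1/\Omega$, and delete their covariance at the distances the robot can cover in that time. The deletion preserves positive definiteness if the fitted spectrum is large enough to absorb it.

**Lemma 6.** *Let $1<\beta<2$ and $\alpha\le\beta(2-\beta)/2$. Then some compatible covariance has slope greater than $c_s$. If the inequality is strict, the slope can be arbitrarily large.*

*Proof.* The hypothesis implies $\alpha+\beta<2$. Choose $L,\Omega_0\ge1$ so that $R=R(\Omega)=L\Omega^{\alpha/\beta}$ satisfies
$$R(\Omega)^2\le\Omega^{2-\beta}\qquad\text{for all }\Omega\ge\Omega_0.\tag{5}$$
The choice $L=\Omega_0=1$ always works. If $\alpha<\beta(2-\beta)/2$, every $L\ge1$ works for sufficiently large $\Omega_0$.

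Fix a smooth, even, positive definite function $\varphi$ supported in $[-1,1]$, with $\varphi(0)=1$. Fix a smooth radial function $\chi:\mathbb R^D\to[0,1]$ that equals one for $\|x\|\le v$ and zero for $\|x\|\ge2v$. Define
$$H_\Omega(h)=e^{-R^2\|h\|^2}-e^{-\|h\|^2},\qquad E(\tau,h)=\int_{\Omega_0}^\infty\varphi(\Omega\tau)H_\Omega(h)\big(1-\chi(\Omega h)\big)\frac{d\Omega}{\Omega^{1+\alpha}}.$$
We show that $C=k+\varepsilon E$ has the required properties, for an $\varepsilon>0$ independent of $L$ and $\Omega_0$.

*Agreement on the cone.* If $(\tau,h)\in\mathcal K_v$ and $\varphi(\Omega\tau)\neq0$, then $\|\Omega h\|\le v$. Hence $E=0$ on $\mathcal K_v$.

*Positive definiteness.* Write $E=E_1-E_2-E_3$, where the three integrals have spatial factors $e^{-R^2\|h\|^2}$, $e^{-\|h\|^2}$ and $H_\Omega(h)\chi(\Omega h)$, respectively. All three are continuous and integrable, and $E_1$ is positive definite. For a large fixed integer $n$,
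$$|\widehat E_2(\omega,\xi)|\lesssim e^{-\|\xi\|^2/4}\int_1^\infty\Big(1+\frac{|\omega|}\Omega\Big)^{-n}\frac{d\Omega}{\Omega^{2+\alpha}}\lesssim e^{-\|\xi\|^2/4}(1+|\omega|)^{-1-\alpha}.$$

By (5), $\Omega^{-2}\le(R/\Omega)^2\le\Omega^{-\beta}$. The functions
$$(t,x)\mapsto\Omega^\beta\varphi(t)H_\Omega(x/\Omega)\chi(x)$$
therefore have a common compact support and uniformly bounded derivatives of each order. With $\zeta=|\omega|+\|\xi\|$, this gives
$$|\widehat E_3(\omega,\xi)|\lesssim\int_1^\infty\Omega^{-\beta-1-D}\Big(1+\frac\zeta\Omega\Big)^{-n}\frac{d\Omega}{\Omega^{1+\alpha}}\lesssim(1+\zeta)^{-(1+\alpha)-(D+\beta)}.$$
By (2), both transforms are $\lesssim S_T(\omega)S_S(\xi)$, uniformly in $L$ and $\Omega_0$. For a sufficiently small fixed $\varepsilon$, the function $k-\varepsilon E_2-\varepsilon E_3$ has a nonnegative Fourier transform. Thus $C$ is a covariance.

*The slope.* Let $r=\|h\|\to0$. We have $|H_\Omega(h)|\le R^2r^2\le\Omega^{2-\beta}r^2$, and $\chi(\Omega h)=0$ for $\Omega\ge2v/r$. Since $\alpha+\beta<2$, it follows that $E_3(0,h)=O(r^{\alpha+\beta})$. Hence
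$$-E(0,h)=\int_{\Omega_0}^\infty\big(1-e^{-R^2r^2}\big)\frac{d\Omega}{\Omega^{1+\alpha}}+O(r^2)+O(r^{\alpha+\beta}).$$
Substituting $x=Rr$ shows that $C$ has slope
$$c_s+\varepsilon L^\beta\,\frac\beta\alpha\int_0^\infty(1-e^{-x^2})\,x^{-1-\beta}dx.$$
This proves both claims. ∎

## V. Part II: Bounding the Hidden Variation

### A. Equal Roughness in Space and Time

The next bound makes no separability assumption, even on the cone.

**Lemma 7.** *Let $0<\alpha\le1$, and let $C_1,C_2$ be covariances that agree on $\mathcal K_v$. Suppose that $1-C_i(\tau,0)\sim c_t|\tau|^\alpha$ and $1-C_i(0,h)\sim c_i\|h\|^\alpha$ at the origin. Then*
$$|c_1-c_2|\le\kappa_\alpha c_tv^{-\alpha}.$$

*Proof.* For $z=(\tau,h)$, define the variograms
$$\Psi_{i,\delta}(z)=\frac1{\log(1/\delta)}\int_\delta^1\frac{1-C_i(sz)}{s^{1+\alpha}}\,ds .$$
Subadditivity of square roots gives $1-C_i(z)=O(\|z\|^\alpha)$ on the whole space. The functions $\Psi_{i,\delta}$ satisfy the same bound, so their square roots are equicontinuous by (F1). Along a common sequence $\delta\to0$, they converge locally uniformly to variograms $\Psi_1,\Psi_2$.

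For fixed $a>0$ and $z$, a change of variables gives $\Psi_{i,\delta}(az)-a^\alpha\Psi_{i,\delta}(z)=O(1/\log(1/\delta))$. The limits are therefore homogeneous of degree $\alpha$. They agree on $\mathcal K_v$, and they satisfy $\Psi_i(1,0)=c_t$ and $\Psi_i(0,h)=c_i\|h\|^\alpha$. The measures $m_i$ given by (F2) consequently satisfy
$$\int|\omega|^\alpha dm_i=c_t,\qquad \mathbb E|\theta_1|^\alpha\int\|\xi\|^\alpha dm_i=c_i.\tag{6}$$

Define the continuous even functions
$$U_i(x)=\frac12\int\Big(\big|\omega+x\|\xi\|\big|^\alpha+\big|\omega-x\|\xi\|\big|^\alpha\Big)dm_i .$$
Then $\mathbb E\,U_i(r\theta_1)=\mathbb E\,\Psi_i(1,r\theta)$. Thus $U=U_1-U_2$ satisfies $\mathbb E\,U(r\theta_1)=0$ for $0\le r\le v$.

This forces $U=0$ on $[-v,v]$. The claim is immediate for $D=1$. For $D\ge2$, the identity reads
$$\int_0^{s}\frac{U(\sqrt y)}{\sqrt y}\,(s-y)^{(D-3)/2}dy=0\qquad(0<s\le v^2).$$
The left side is a fractional integral of order $(D-1)/2$ of an integrable function. Integrating further to an integer order and then differentiating proves the claim.

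It follows that $u=\mathbb E\,U_i(vX)$ is the same for $i=1,2$. Lemma 3 and the subadditivity of $|\cdot|^\alpha$ give
$$V_\alpha v^\alpha\|\xi\|^\alpha\le\mathbb E\big|\omega+vX\|\xi\|\big|^\alpha\le V_\alpha v^\alpha\|\xi\|^\alpha+|\omega|^\alpha .$$
Integrate against $m_i$ and use (6). Both numbers $v^\alpha c_i/\kappa_\alpha$ lie in $[u-c_t,\,u]$, which proves the lemma. ∎

### B. Spatial Smoothness Above One Half

When the field is rougher in time than in space, Lemma 2 allows an error much larger than $\gamma_S$. The next lemma improves that bound whenever the true spatial variogram is $o(\|h\|)$.

**Lemma 8.** *Let $1<b<2$ and $b\le\beta$. Suppose that $C$ is compatible and $\gamma_C(h)=o(\|h\|)$. Then, for $r=\|h\|\le1/2$,*
$$\gamma_C(h)-\gamma_S(h)\lesssim\begin{cases}r^{2\alpha/(2-b)},&\alpha+b<2,\\ r^{\alpha+b}\log(1/r),&\alpha+b\ge2.\end{cases}$$
*The implied constant does not depend on $C$.*

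*Proof.* We study the temporal spectrum of a spatial increment. Its unobserved part is bandlimited, while positivity relates that part at lags $r$ and $r/2$. Together these facts give a recursion across scales.

*Step 1: The unobserved spectrum.* Fix a unit vector $u$. With $(\omega,\xi)$ as in (1), define the symmetric measure
$$\mu_r(B)=\mathbb E\big[(1-\cos(r\,u\cdot\xi))\,\mathbf 1\{\omega\in B\}\big].$$
Its total mass is $\gamma_C(ru)$. Its Fourier transform is
$$k_T(\tau)-\tfrac12\big[C(\tau,ru)+C(-\tau,ru)\big],$$
which equals $k_T(\tau)\gamma_S(r)$ for $|\tau|\ge r/v$.

The transform of $\mu_r-\gamma_S(r)S_T\,d\omega$ is thus supported in $[-r/v,r/v]$ and bounded by $\gamma_C(ru)+\gamma_S(r)$. By Fourier inversion,
$$\mu_r(d\omega)=\big[\gamma_S(r)S_T(\omega)+r^2A_r(\omega)\big]d\omega,$$
where $A_r$ is continuous and bandlimited to $[-r/v,r/v]$. Moreover,
$$a(r):=\sup_\omega|A_r(\omega)|\le\frac{\gamma_C(ru)+\gamma_S(r)}{\pi vr}\longrightarrow0\qquad(r\to0).\tag{7}$$

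*Step 2: Positivity.* For positive integers $n$, we have $0\le1-\cos nx\le n^2(1-\cos x)$. Hence $0\le\mu_r\le n^2\mu_{r/n}$. Using $\gamma_S(r)\lesssim r^b$ and (2), we obtain
$$-Kr^{b-2}|\omega|^{-1-\alpha}\le A_r(\omega)\le a(r/n)+K(r/n)^{b-2}|\omega|^{-1-\alpha},\tag{8}$$
with $K$ independent of $C$, $u$, $r$ and $n$.

*Step 3: Recursion.* Let $0<\eta<1$ and $s=\alpha+b-1>0$. Every real number is within distance $\eta v/r$ of some $\omega$ with $|\omega|\ge\eta v/r$. By (F4), $A_r$ changes by at most $\eta\,a(r)$ over that distance. Applying (8) at this $\omega$ with $n=2$ gives
$$(1-\eta)\,a(r)\le a(r/2)+K'\eta^{-1-\alpha}r^s.\tag{9}$$

Apply (9) at the lags $2^{-j}r$, $j\ge0$, with $\eta_j=2^{-1-js/(2+2\alpha)}$. Then $P=\prod_j(1-\eta_j)^{-1}$ is finite, and for every $J$,
$$a(r)\le P\Big[a(2^{-J}r)+2^{1+\alpha}K'r^s\sum_{j\ge0}2^{-js/2}\Big].$$
Letting $J\to\infty$ and using (7) yields $a(r)\lesssim r^s$.

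*Step 4: Integration.* For $|\omega|\ge1/r$, take $n=\lceil r|\omega|\rceil$ in (8). Since $1/(2|\omega|)\le r/n\le1/|\omega|$, this gives $A_r(\omega)\lesssim|\omega|^{-s}$.

The time axis lies in $\mathcal K_v$, so $\omega$ has density $S_T$. Therefore $\mu_r\le2S_T\,d\omega$ and $r^2A_r\le2S_T$. Using the bound on $a(r)$ for $|\omega|<1/r$, we conclude that
$$\gamma_C(ru)-\gamma_S(r)=\int r^2A_r\,d\omega\lesssim r^{\alpha+b}+\int_{1/r}^\infty\min\big(r^2\omega^{1-\alpha-b},\ \omega^{-1-\alpha}\big)\,d\omega .$$
The two terms of the minimum coincide at $\omega=r^{-2/(2-b)}$. Split the integral there. If $\alpha+b<2$, both pieces are $O(r^{2\alpha/(2-b)})$, and $2\alpha/(2-b)<\alpha+b$. If $\alpha+b=2$, the integral is $O(r^2\log(1/r))$. If $\alpha+b>2$, it is $O(r^{\alpha+b})$. ∎

## VI. Theoretical Guarantees

### A. Identifiability of the Spatial Lengthscale

Define the critical temporal smoothness
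$$\nu^*(\nu_s)=\begin{cases}\nu_s,&0<\nu_s\le1/2,\\ \nu_s(1-\nu_s),&1/2<\nu_s<1,\\ 0,&\nu_s\ge1.\end{cases}$$

**Theorem 1.** *For every $D\ge1$ and all $v,\lambda_t,\lambda_s,\nu_t,\nu_s>0$:*

1. *If $\nu_t>\nu^*(\nu_s)$, then $\Lambda=\{\lambda_s\}$.*
2. *If $\nu_t=\nu^*(\nu_s)$, then $\Lambda$ is an interval with $0<\inf\Lambda<\max\Lambda=\lambda_s$.*
3. *If $\nu_t<\nu^*(\nu_s)$, then $\Lambda=(0,\lambda_s]$.*

*Proof.* For $\beta<2$, the compatible slopes form an interval whose minimum is $c_s$, by Lemma 2. It suffices to decide whether this interval is a point, a bounded nondegenerate interval, or a half-line. The case $\beta\ge2$ is handled directly.

Suppose $\beta\le1$. If $\alpha>\beta$, then $\gamma_T(r/v)=o(r^\beta)$, and Lemma 2 gives $\gamma_C\sim\gamma_S$. If $\alpha=\beta$, the slopes are bounded by Lemma 2, and one of them exceeds $c_s$ by Lemma 5(1). If $\alpha<\beta$, they are unbounded by Lemma 5(2).

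Suppose $1<\beta<2$. The critical value of $\alpha$ is now $\beta(2-\beta)/2$. Any covariance with a slope has $\gamma_C(h)=o(\|h\|)$, so Lemma 8 applies with $b=\beta$.

- Above the critical value, its bound is $o(r^\beta)$, so the only slope is $c_s$.
- At the critical value, $\alpha+\beta<2$ and its bound is $O(r^\beta)$, uniformly in $C$. The slopes are bounded, and one of them exceeds $c_s$ by Lemma 6.
- Below the critical value, the slopes are unbounded by Lemma 6.

Finally, suppose $\beta\ge2$. A covariance with a spatial lengthscale again has $\gamma_C(h)=o(\|h\|)$. Choose $b\in(1,2)$ with $\alpha+b>2$. Lemma 8 bounds $\gamma_C-\gamma_S$ above by $o(r^2)=o(\gamma_S)$. Together with the lower bound of Lemma 2, this gives $\gamma_C\sim\gamma_S$. ∎

Theorem 1 takes the spatial smoothness as known. If it is not, the boundary changes.

**Corollary 1.** *Every compatible covariance satisfies $\gamma_C\sim\gamma_S$ at the origin if and only if $\nu_t>\min(\nu_s,1/2)$.*

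*Proof.* For $\nu_s\le1/2$, this is the first case of the preceding proof. Let $\nu_s>1/2$. If $\nu_t>1/2$, Lemma 2 gives $\gamma_C(h)=o(\|h\|)$ for every compatible $C$. Since $\nu_t>\nu^*(\nu_s)$, Lemmas 2 and 8 then give $\gamma_C\sim\gamma_S$ as above. If $\nu_t\le1/2$, Lemma 5(3) with $w>0$ produces a spatial variogram of order $\|h\|$, whereas $\gamma_S(h)=o(\|h\|)$. ∎

### B. Exact Range of the Spatial Lengthscale

**Theorem 2.** *Let $\nu_t=\nu_s=\nu\le1/2$. Then $\lambda\in\Lambda$ if and only if*
$$\frac1{\lambda_s^{2\nu}}\ \le\ \frac1{\lambda^{2\nu}}\ \le\ \frac1{\lambda_s^{2\nu}}+\frac{\Gamma(D/2)}{\Gamma(D/2+\nu)\,\Gamma(1-\nu)}\cdot\frac1{(v\lambda_t)^{2\nu}}.\tag{10}$$
*For $\nu=1/2$, each such $\lambda$ is attained by a compatible, spatially isotropic covariance with $C(0,h)=e^{-\|h\|/\lambda}$ for all $h$.*

*Moreover, take any two covariances with temporal covariance $k_T$ that one robot cannot distinguish. If they have spatial lengthscales $\lambda_1,\lambda_2$, then $|\lambda_1^{-2\nu}-\lambda_2^{-2\nu}|$ is at most the width of (10).*

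*Proof.* The wave construction meets the bound of Lemma 7. Specifically, Lemma 2 shows that every compatible slope is at least $c_s$. Lemma 7, applied to $C$ and $k$, shows that it is at most $c_s+\kappa_\alpha c_tv^{-\alpha}$. Lemma 5(1) attains this upper endpoint, and mixtures with $k$ attain all intermediate values. Dividing by $m_\nu$ and using (3) gives (10).

The statement for $\nu=1/2$ is Lemma 5(3). The final statement follows from Lemmas 1 and 7. ∎

## VII. Results & Discussion

### A. The Exponential Kernel in the Plane

For the kernel of [1] with $D=2$, Theorem 2 gives
$$\frac1{\lambda_s}\le\frac1\lambda\le\frac1{\lambda_s}+\frac2{\pi v\lambda_t}.$$
The fields at the two endpoints generate identically distributed data. Every single-robot estimator of $1/\lambda$ therefore has mean absolute error at least $1/(\pi v\lambda_t)$ on one of them, however long the mission lasts. Guaranteeing $\lambda_s/\lambda\le1+\varepsilon$ requires exactly
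$$v\ge\frac{2\lambda_s}{\pi\varepsilon\lambda_t}.$$
By contrast, two concurrent robots sample $C(0,h)$ directly, at any speed.

**Table I.** The interval (10) for $D=2$, $\nu=1/2$, $\lambda_s=100$ m and $\lambda_t=60$ s.

| Speed $v$ (m/s) | Possible true lengthscales (m) |
|---|---|
| 0.5 | 32.0 to 100 |
| 1 | 48.5 to 100 |
| 5 | 82.5 to 100 |
| 20 | 95.0 to 100 |

### B. Effect on Clarity

The clarity of a scalar Gaussian estimate with variance $\Pi$ is $1/(1+\Pi)$ [1]. Under an exponential spatial covariance, one noiseless reading gives clarity $1/(2-e^{-2r/\lambda})$ at distance $r$ at the same instant. The disc on which a clarity target in $(1/2,1)$ is met thus has area proportional to $\lambda^2$. In the second row of Table I, a model that fits all single-robot data perfectly can overstate this area by a factor of about $4.2$.

### C. The Jump at Smoothness One Half

The threshold $\nu^*$ equals $1/2$ at $\nu_s=1/2$, while its limit from the right is $1/4$. The two constructions account for the jump. Travelling waves hide variation efficiently, but make the spatial variogram at least linear. Once that is excluded, Lemma 8 limits the hidden variation to the order achieved at the threshold by the short-lived components of Lemma 6.

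## VIII. Conclusion, Limitations, and Future Work

We determined when one speed-limited robot identifies the spatial lengthscale of a stationary field that appears to have a separable Matérn kernel. Whether it does depends only on the two smoothness parameters. For the exponential kernel it never does, and Theorem 2 gives the exact ambiguity that concurrent sampling removes.

The results concern what the law of the data determines, and give no finite-sample rates. Except for the exponential kernel, the alternative fields constructed here have Matérn spatial variograms only asymptotically at short lags. On the curve $\nu_t=\nu_s(1-\nu_s)$ with $1/2<\nu_s<1$, we prove that $\inf\Lambda$ lies strictly between $0$ and $\lambda_s$, but do not compute it. Finding that value, and the number of concurrent samples needed to resolve the ambiguity, are natural next steps.

## Appendix

### A. Proof of Lemma 3 and Equation (3)

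For $\alpha=1$, we have $\mathbb E|X+c|=\max(1,|c|)$.

Let $\alpha<1$ and $\Phi(c)=\mathbb E|X-c|^\alpha$, which is continuous and even. For $|c|<1$, the derivative $\Phi'(c)$ is a constant multiple of
$$\int_{-1}^1\operatorname{sgn}(x-c)\,|x-c|^{\alpha-1}(1-x^2)^{-(1+\alpha)/2}dx .$$
Substitute $x=(c+y)/(1+cy)$, so that
$$x-c=\frac{(1-c^2)y}{1+cy},\qquad 1-x^2=\frac{(1-c^2)(1-y^2)}{(1+cy)^2},\qquad dx=\frac{1-c^2}{(1+cy)^2}\,dy .$$
The powers of $1+cy$ cancel, leaving an integrable odd function of $y\in(-1,1)$. Thus $\Phi$ is constant on $[-1,1]$. It increases for $c\ge1$ because $|X|\le1$.

For (3), beta integrals give
$$V_\alpha=\frac{\Gamma(\frac{1+\alpha}2)\,\Gamma(1-\frac\alpha2)}{\sqrt\pi},\qquad \mathbb E|\theta_1|^\alpha=\frac{\Gamma(\frac{1+\alpha}2)\,\Gamma(\frac D2)}{\sqrt\pi\,\Gamma(\frac{D+\alpha}2)}.$$
These formulas also hold for $\alpha=1$ and for $D=1$. ∎

### B. Proof of Lemma 4

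By (F3) and scaling, there is $B\ge1$ such that
$$g_s(\omega)\le B\min\big(s\ell_\alpha|\omega|^{-1-\alpha},\ s^{-1/\alpha}\big).$$

Suppose that $S$ is positive and continuous, with $S(\omega)\sim c\,\ell_\alpha|\omega|^{-1-\alpha}$ at infinity. Put $a=c/(2B)$. Then
$$\varepsilon g_{a/\varepsilon}(\omega)\le\min\Big(\frac c2\,\ell_\alpha|\omega|^{-1-\alpha},\ B\varepsilon(\varepsilon/a)^{1/\alpha}\Big).$$
The first bound is below $S$ outside a compact set. For small $\varepsilon$, the second is below $S$ on that set. Hence $S-\varepsilon g_{a/\varepsilon}$ is again positive and continuous, with tail constant $c-a=c\,(1-1/(2B))$.

Start from $S=S_T$, whose tail constant is $c_t$ by (2) and $\gamma_T(\tau)\sim c_t|\tau|^\alpha$. Iterating gives $\varepsilon_j,a_j>0$ with $\sum_ja_j=c_t$ and
$$S_T-\sum_j\varepsilon_jg_{a_j/\varepsilon_j}\ge0.$$
Let $k_\infty$ be the Fourier transform of this nonnegative integrable remainder. ∎
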